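# Gordan's alternative for quadratic inequalities beyond geodesic convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordan's alternative for arbitrarily many quadratic inequalities with Z-matrices extends easily from the orthant to any self-dual cone in $\mathbb R^N$. We determine how much of this extension can be explained by convexity. The quadratic forms associated with a self-dual cone are all geodesically convex on its interior, for some affine connection, if and only if the cone is symmetric. The obstruction is pointwise and needs no regularity of the cone: for every non-symmetric self-dual cone there is a nonempty open set of points at which no choice of Christoffel symbols makes all the Hessians positive semidefinite. For these cones we also exclude convex reformulations in any number of variables, including discontinuous ones and those with a sufficiently small error. For five explicit forms on the two-dimensional sphere, the error must exceed $10^{-3}$.

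1. Introduction
2. Gordan's theorem for a self-dual cone
3. A pointwise characterization of symmetric cones
4. Geodesic convexity and convex reformulations
5. Five quadratic forms in three variables

**2020 Mathematics Subject Classification:** 90C20, 90C46, 52A20, 17C20.

**Key words:** Theorems of the alternative, infsup-convexity, geodesic convexity, Z-transformations, symmetric cones.

## 1. Introduction

A theorem of the alternative for nonconvex functions is often a theorem about convex functions written in other coordinates. K. Fan, I. Glicksberg and A.J. Hoffman [7] proved Gordan's theorem for finitely many convex inequalities. M. Ruiz Galán [18] established it for an arbitrary number of inequalities under the weaker, and optimal, hypothesis of *infsup-convexity*. His main application concerns quadratic functions with Z-matrices and extends a result of V. Jeyakumar, G.M. Lee and G.Y. Li [13]; see also [12, 14].

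That application has a convex explanation, since the functions involved become convex on the orthant after the substitution $x_k=\sqrt{y_k}$. The same substitution underlies the recent sufficient conditions of J.-P. Chancelier and M. De Lara [4]. Much more freedom is available: one may add variables, or replace segments by the geodesics of a Riemannian metric [17]. Our purpose is to find the exact limit of these devices within the natural generalization of the Z-matrix class, the symmetric *Z-transformations* [10, 19] of a self-dual cone.

The limit is the class of *symmetric cones*, the self-dual cones whose linear automorphisms act transitively on the interior. The closest characterizations we know are the Koecher–Vinberg theorem [8, Chapter III] and its variants based on facial homogeneity [3] or on spectrality and strong symmetry [2]. They assume a supply of automorphisms. Ours assumes only that a certain system of linear inequalities is solvable at each interior point, with no relation between the solutions at different points.

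Section 2 proves the alternative for every self-dual cone and introduces that system. Section 3 contains the main result, Theorem 3.7: the system is solvable everywhere only if the cone is symmetric. Section 4 derives the consequences for geodesic convexity and for approximate convex reformulations. Section 5 gives an example with an explicit lower bound. The positive statements, namely the alternative itself and the convexity for symmetric cones, rest on a classical Perron–Frobenius device; our contribution is the impossibility results.

## 2. Gordan's theorem for a self-dual cone

In this section we fix the class of functions and show that it satisfies the alternative.

Throughout, $N\ge2$ and $P\subset\mathbb R^N$ is *self-dual*, that is,
$$P=\{x:\langle x,a\rangle\ge0\text{ for all }a\in P\}.$$
Let $\Omega$ be the set of unit vectors of $P$, and put
$$\rho(x):=\min_{a\in\Omega}\langle x,a\rangle .$$
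This number is positive exactly when $x\in\operatorname{int}P$. A vector of $\Omega$ attaining the minimum is a *minimizer for* $x$.

By Moreau's decomposition, each $z$ is uniquely $z_+-z_-$ with $z_\pm\in P$ orthogonal, and $z_+=\Pi(z)$ is the metric projection of $z$ onto $P$. The vector $|z|:=z_++z_-$ is the *modulus* of $z$. It has the same Euclidean norm $\|z\|$.

Let $Z(P)$ be the convex cone of symmetric matrices $A$ such that
$$u,v\in P,\quad\langle u,v\rangle=0\quad\Rightarrow\quad\langle Au,v\rangle\le0,$$
and write $q_A(x):=\langle Ax,x\rangle$. For the orthant these are the Z-matrices. The cone $Z(P)$ contains $\pm I$ and $-aa^T$ for $a\in P$. Its elements satisfy
$$q_A(|z|)\le q_A(z),\tag{2.1}$$
an inequality familiar from Perron–Frobenius theory on self-dual cones (cf. [9]).

**Lemma 2.1.** *Given $y_1,\dots,y_m\in\mathbb R^N$, there exists $y\in P$ such that $q_A(y)\le\sum_jq_A(y_j)$ for all $A\in Z(P)$.*

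*Proof.* The tuples $(w_1,\dots,w_m)$ with $\sum q_A(w_j)\le\sum q_A(y_j)$ for all $A\in Z(P)$ form a nonempty compact set. Choose one with $\|w_1\|$ maximal. By (2.1) we may take all $w_j$ in $P$.

Suppose that $w_j\ne0$ for some $j\ge2$. If $\langle w_1,w_j\rangle>0$, a small rotation of the pair $(w_1,w_j)$ preserves all the sums and increases $\|w_1\|$. If $\langle w_1,w_j\rangle=0$, the pair may be replaced by $(w_1+w_j,0)$, which also increases $\|w_1\|$. Hence $w_2=\dots=w_m=0$, and we take $y=w_1$. $\square$

Recall that a family $\{f_\lambda\}_{\lambda\in\Lambda}$ is infsup-convex on $X$ if $\inf_X\sup_\lambda f_\lambda\le\sup_\lambda\sum_jt_jf_\lambda(x_j)$ for all $x_1,\dots,x_m\in X$ and all convex weights $t_j$. By [18, Theorem 2.3], any such family that is bounded at each point satisfies the alternative (a1)/(a2) below.

**Corollary 2.2.** *Let $P\subset X\subset\mathbb R^N$, let $\Lambda$ be nonempty, and let $f_\lambda(x)=\frac12q_{A_\lambda}(x)+\langle b_\lambda,x\rangle+c_\lambda$ with $A_\lambda\in Z(P)$ and $-b_\lambda\in P$. This family is infsup-convex on $X$. If $\{f_\lambda(x)\}_\lambda\in\ell^\infty(\Lambda)$ for each $x\in X$, exactly one of the following holds:*

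*(a1) Some $x\in X$ satisfies $\sup_\lambda f_\lambda(x)<0$.*

*(a2) Some positive linear functional $L$ on $\ell^\infty(\Lambda)$ with $L(\mathbf 1)=1$ satisfies $L(\{f_\lambda(x)\}_\lambda)\ge0$ for all $x\in X$.*

*Proof.* Apply Lemma 2.1 to $y_j=\sqrt{t_j}\,x_j$. The matrix $-b_\lambda b_\lambda^T$ and the Cauchy–Schwarz inequality give $\langle b_\lambda,y\rangle\le\sum t_j\langle b_\lambda,x_j\rangle$. Hence $f_\lambda(y)\le\sum t_jf_\lambda(x_j)$ for every $\lambda$. $\square$

If an affine connection has Christoffel symbols $\Gamma$ at $x$, the Hessian of $q_A$ at $x$ is $y\mapsto2q_A(y)-2\langle Ax,\Gamma(y,y)\rangle$. This suggests the following notion.

**Definition 2.3.** An *admissible product* at $x\in\operatorname{int}P$ is a symmetric bilinear map $(y,y')\mapsto y\circ y'\in\mathbb R^N$ such that, with $y^2:=y\circ y$,
$$\langle Ax,y^2\rangle\le q_A(y)\qquad(A\in Z(P),\ y\in\mathbb R^N).\tag{2.2}$$

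For a single direction $y$, a vector playing the role of $y^2$ always exists. Indeed, let $x_s$ be given by Lemma 2.1 for the pair $x,\sqrt s\,y$. The matrices $-aa^T$ show that $x_s-x\in P$, so
$$2\rho(x)\|x_s-x\|\le\|x_s\|^2-\|x\|^2\le s\|y\|^2 .$$
Any cluster point $k$ of $2(x_s-x)/s$ as $s\downarrow0$ satisfies $\langle Ax,k\rangle\le q_A(y)$ for all $A\in Z(P)$. The only question is whether $k$ can be chosen quadratic in $y$.

## 3. A pointwise characterization of symmetric cones

We now prove that admissible products at all interior points force $P$ to be symmetric. The plan is to show that multiplication by suitable vectors must equal the derivative of $\Pi$. Commutativity then restricts the minimizers so strongly that a spectral decomposition follows. For the theorems of Rademacher and Alexandrov, the area formula and approximate continuity we refer to [6].

**Lemma 3.1.** *Let $x\in\operatorname{int}P$.*

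*(i) If $\langle Ax,k\rangle\le q_A(y)$ for all $A\in Z(P)$, then $\|k\|\le3\|x\|\rho(x)^{-2}\|y\|^2$.*

*(ii) Every admissible product at $x$ satisfies*
$$x\circ y=y,\qquad\langle y\circ y',x\rangle=\langle y,y'\rangle,\qquad y^2\in P.\tag{3.1}$$

*(iii) If $x_n\to x$, any sequence of admissible products at the points $x_n$ has a subsequence converging to an admissible product at $x$.*

*Proof.* For a unit vector $p$, put $b=x-\rho(x)p\in P\setminus\{0\}$ and $A=\rho(x)^{-1}(I-bb^T/\langle b,x\rangle)$. Then $A\in Z(P)$, $Ax=p$ and $\|A\|\le3\|x\|\rho(x)^{-2}$. This gives (i), and hence (iii).

Since the vectors $Ax$ fill $\mathbb R^N$, (2.2) with $y=x$ gives $x^2=x$. The bilinear form
$$H_A(y,y'):=\langle Ay,y'\rangle-\langle Ax,y\circ y'\rangle\tag{3.2}$$
is positive semidefinite for $A\in Z(P)$ and vanishes at $(x,x)$. Thus $H_A(x,\cdot)=0$ for all these $A$, which means that $x\circ y=y$. The other two assertions in (3.1) come from $A=\pm I$ and $A=-aa^T$. $\square$

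Call $z$ *atomic* if $z_+=ta$ with $t>0$ and $a\in\Omega$, and for some $\gamma>0$
$$\langle z_-,b\rangle\ge\gamma\,(\|b\|-\langle a,b\rangle)\qquad(b\in P).\tag{3.3}$$
Let $\mathcal A$ be the set of atomic points. For $z\in\mathcal A$ we have $z_-\ne0$ and $|z|\in\operatorname{int}P$. If $t<\gamma$, then $a$ is the only minimizer for $|z|$. Conversely, if $a$ is a minimizer for $x\in\operatorname{int}P$, then $2\rho(x)a-x$ is atomic, with positive part $\rho(x)a$, modulus $x$ and $\gamma=\rho(x)$.

**Lemma 3.2.** *Let $z\in\mathcal A$, $u=z_+$, $v=z_-$ and $x=|z|$. Let $\circ$ be a symmetric bilinear product satisfying (3.1), and put $Ty:=u\circ y$. Then*
$$u^2=u,\qquad v^2=v,\qquad T^Tu=u,\qquad T^Tn=0\quad(n\in P\cap u^\perp).$$
*If $z'\in\mathcal A$ has modulus $x$ and $u'=z'_+$ is orthogonal to $u$, then $u\circ u'=0$.*

*Proof.* For each $n\in P$ the form $\langle y\circ y',n\rangle$ is positive semidefinite. With $n=u$, the Cauchy–Schwarz inequality gives $\|u\|^4=\langle u\circ x,u\rangle^2\le\langle u^2,u\rangle\|u\|^2$. Since $\langle u^2,x\rangle=\|u\|^2$, we get $\langle u^2,v\rangle=0$. By (3.3), $u^2$ is a multiple of $u$, so $u^2=u$ and $v^2=(x-u)^2=v$.

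If $n\perp u$, the form vanishes at $(u,u)$, so $T^Tn=0$. In particular $T^Tu=T^Tx=u$.

Finally, $k=u\circ u'$ is orthogonal to $u$, $u'$ and $x$. Hence the vectors
$$(u-u')^2=u+u'-2k,\qquad(x-u-u')^2=x-u-u'+2k$$
of $P$ have inner product $-4\|k\|^2$, and $k=0$. $\square$

The map $\Pi$ is the 1-Lipschitz gradient of the convex function $\frac12\|z_+\|^2$. Where it is differentiable, its derivative $J=J(z)$ is symmetric, and
$$0\preceq J\preceq I,\qquad Jz_+=z_+,\qquad Jn=0\quad(n\in P\cap z_+^\perp).$$
The derivative of the modulus there is $2J-I$. For $t>0$, the map $\Sigma_tz:=tz_+-z_-$ is bi-Lipschitz, has inverse $\Sigma_{1/t}$, and preserves $\mathcal A$. Since $\Pi\circ\Sigma_t=t\Pi$, it also preserves differentiability of $\Pi$, with
$$J_t:=J(\Sigma_tz)=tJ\,(I+(t-1)J)^{-1}.\tag{3.4}$$

**Lemma 3.3.** *In the situation of Lemma 3.2, suppose that $\Pi$ is differentiable at $z$. Then $\ker(I-J)=\mathbb Ru$, and*
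$$\|(T^T-J)\xi\|\le2\langle J\xi,(I-J)\xi\rangle^{1/2}\qquad(\xi\in\mathbb R^N).\tag{3.5}$$

*Proof.* Let $u_s,v_s$ be the positive and negative parts of $z+s\xi$, and put $\beta=\langle J\xi,(I-J)\xi\rangle$. The nonnegative numbers $\langle u,v_s\rangle$ and $\langle v,u_s\rangle$ have sum
$$-\langle u_s-u,v_s-v\rangle=s^2\beta+o(s^2).$$
If $J\xi=\xi$, then (3.3) with $b=u_s$ gives $\operatorname{dist}(u_s,\mathbb Ru)=o(s)$, so $\xi\in\mathbb Ru$.

For any $\xi$ and $w$, the Cauchy–Schwarz inequality gives $\langle u\circ w,v_s\rangle^2\le\langle u,v_s\rangle\langle w^2,v_s\rangle$. Divide by $s^2$ and use $T^Tv=0$ and $\langle w^2,v\rangle\le\|w\|^2$. In the limit, $\|T^T(I-J)\xi\|^2\le\beta$. Exchanging $u$ and $v$ gives $\|(I-T)^TJ\xi\|^2\le\beta$. The difference of these two vectors is $(T^T-J)\xi$. $\square$

*In Lemmas 3.4–3.6 we assume that every interior point of $P$ has an admissible product.*

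**Lemma 3.4.** *Let $z\in\mathcal A$ satisfy (3.3) with $t<\gamma$. Then each $x'$ near $|z|$ has a unique minimizer $a(x')$, and $\zeta(x'):=2\rho(x')a(x')-x'$ is a homeomorphism from a neighbourhood of $|z|$ onto a neighbourhood of $z$. In particular, $\mathcal A$ is open.*

*Proof.* Write $u=z_+$ and $v=z_-$. Suppose that points $x_n\to|z|$ have distinct minimizers $a_n,a_n'$. Both $u_n=\rho(x_n)a_n$ and $u_n'=\rho(x_n)a_n'$ tend to $u$. They are idempotent for an admissible product at $x_n$, so
$$(u_n+u_n')\circ(u_n-u_n')=u_n-u_n'.$$
By Lemma 3.1(iii), there are an admissible product at $|z|$ and a unit vector $w$ with $2Tw=w$. Lemma 3.2 shows that $w\perp u,v$. The vectors
$$(u+\varepsilon w)^2=u+\varepsilon w+\varepsilon^2w^2,\qquad(v+\eta w)^2=v+\eta w+\eta^2w^2$$
lie in $P$. The quadratic terms of their inner product therefore give $4\langle w^2,u\rangle\langle w^2,v\rangle\ge1$. Since $\langle w^2,u+v\rangle=1$, we have $\langle w^2,v\rangle=\frac12$. Now (3.3), with $b=(u+\varepsilon w)^2$ and $\varepsilon\to0$, gives $\frac12\ge\gamma/(2t)$, a contradiction.

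Uniqueness makes $\zeta$ continuous, and $|\zeta(x')|=x'$ makes it injective. By invariance of domain it is open. Its values are atomic, and every atomic point is carried by some $\Sigma_\tau$ to one with $t<\gamma$. Hence $\mathcal A$ is open. $\square$

Call $z\in\mathcal A$ *regular* if $\Pi$ is differentiable at $z$ and, for every $t>0$ and every admissible product at $|\Sigma_tz|$,
$$(tz_+)\circ y=J_ty\qquad(y\in\mathbb R^N).$$
The maps $\Sigma_t$ preserve regularity. The next lemma improves (3.5) to an equality at sufficiently many points. Its proof constructs an active manifold, in the spirit of [15].

**Lemma 3.5.** *Every nonempty open set $U\subset\mathcal A$ contains a nonempty open set in which almost every point is regular.*

*Proof. Step 1: constant rank.* Among the differentiability points in $U$, choose $z_*$ such that $R=\operatorname{range}J(z_*)$ has maximal dimension $k$. Let $\pi$ be the orthogonal projection onto $R$. Replacing $U$ and $z_*$ by their images under $\Sigma_t$ with $t$ large, we make $J(z_*)$ as close to $\pi$ as we wish.

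By (3.5) we may then assume that $\|T^T\xi\|>\frac12$ for all unit $\xi\in R$ and all admissible products at $|z_*|$. By Lemma 3.1(iii), the same holds at all $z$ near $z_*$. At the differentiability points among them, (3.5) gives
$$\tfrac12<\|T^T\xi\|\le3\langle J(z)\xi,\xi\rangle^{1/2}\qquad(\xi\in R,\ \|\xi\|=1).$$
Thus $J(z)$ has rank $k$ there. Moreover, every matrix in the generalized Jacobian at $z_*$ of $\Theta(z):=(\pi\Pi(z),z-\pi z)$ is invertible. By Clarke's inverse function theorem [5], $\Theta$ is a bi-Lipschitz map of a neighbourhood $W\subset U$ of $z_*$ onto a product of open balls $V\times V'\subset R\times R^\perp$.

Write $\Pi(\Theta^{-1}(s,r))=s+g(s,r)$ with $g(s,r)\in R^\perp$. The derivative of this map has rank $k$ almost everywhere, so $g$ does not depend on $r$. Put
$$m(s):=s+g(s),\qquad\nu(s,r):=m(s)-\Theta^{-1}(s,r).$$
These are orthogonal vectors of $P$, and the $R^\perp$-component of $\nu(s,r)$ is $g(s)-r$. The nonnegative function $\langle\nu(s,r),m(\cdot)\rangle$ vanishes at $s$, so
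$$\langle\nu(s,r),Dm(s)\sigma\rangle=0\qquad(\sigma\in R)\tag{3.6}$$
wherever $m$ is differentiable. Subtracting two such identities gives
$$\langle Dg(s)\sigma,r-r'\rangle=\langle\sigma,\nu(s,r)-\nu(s,r')\rangle.$$
Hence $Dg$ agrees almost everywhere with a Lipschitz map, and $m$ is of class $C^{1,1}$.

The compact sets $F(s):=\{b\in P:\|b\|\le1,\ b\perp m(s)\}$ depend upper semicontinuously on $s$. So $F$ is Borel for the Hausdorff metric, and approximately continuous almost everywhere. Consequently, for almost every $z=\Theta^{-1}(s_0,r_0)\in W$:

- $\Pi$ is differentiable at $z$;
- $Dm$ is differentiable at $s_0$;
- $F$ is approximately continuous at $s_0$.

We show that each such $z$ is regular. Put $u=z_+=m(s_0)$, $v=z_-$, $J=J(z)$ and $E=\operatorname{range}J=Dm(s_0)R$. The vectors $\nu(s_0,r)$ span a space of dimension at least $N-k$, so
$$E^\perp=\ker J=\operatorname{span}(P\cap u^\perp).\tag{3.7}$$

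*Step 2: an almost tangent linear field.* Fix $w\in E$ and put $\xi=\pi Jw$, so that $Jw=Dm(s_0)\xi$. Define a symmetric matrix $B$ by blocks relative to $E\oplus E^\perp$:

- the block on $E$ is any symmetric map sending $u$ to $Jw$;
- the block from $E$ to $E^\perp$ sends $Dm(s_0)\sigma$ to the $E^\perp$-component of $D^2m(s_0)(\xi,\sigma)$;
- the block on $E^\perp$ is zero.

The homogeneity of $\Pi$ gives $Dm(s_0)s_0=u$ and $D^2m(s_0)(\xi,s_0)=0$. Differentiating (3.6) as $z$ moves in the direction $w$ gives
$$\langle v,D^2m(s_0)(\xi,\sigma)\rangle=\langle(I-J)w,Dm(s_0)\sigma\rangle.$$
Therefore
$$Bu=Jw,\qquad Bv=(I-J)w.\tag{3.8}$$

Let $p\in P$ with $\|p\|=\|u\|$, let $b\in\Omega$ be orthogonal to $p$, and put $\delta=\langle v,p\rangle$. We claim that, uniformly in $p$ and $b$,
$$\langle Bp,b\rangle=o(\sqrt\delta)\qquad(\delta\to0).\tag{3.9}$$
If $\delta=0$, then $p=u$ and the left side vanishes by (3.7) and (3.8). In general (3.3) gives $p=u+O(\sqrt\delta)$. Put $s=\pi p$ and $d=p-m(s)\in R^\perp$. For all $r\in V'$ we have
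$$\langle g(s)-r,d\rangle=\langle\nu(s,r),p\rangle\ge0.$$
For small $\delta$, the vectors $g(s)-r$ cover a ball of fixed radius $\kappa>0$ about the $R^\perp$-component of $v$. Hence $\kappa\|d\|\le\langle v,d\rangle\le\delta$.

By compactness, $b$ is at distance $o(1)$ from $F(s_0)$. By approximate continuity there are $s'=s+o(\sqrt\delta)$ and $b'\in F(s')$ with $b'=b+o(1)$. The $C^{1,1}$ function $\langle b',m(\cdot)\rangle$ is nonnegative and vanishes at $s'$, so its value at $s$ is $o(\delta)$. Since $\langle b',p\rangle\ge0$, it follows that
$$0\le\langle b,m(s)\rangle=-\langle b,d\rangle=-\langle b',d\rangle+o(\delta)\le\langle b',m(s)\rangle+o(\delta)=o(\delta).$$
The gradient of a nonnegative $C^{1,1}$ function is locally bounded by a constant times the square root of its value. Thus $\langle b,Dm(s)\xi\rangle=o(\sqrt\delta)$.

Finally,
$$Bp=Jw+B\,Dm(s_0)(s-s_0)+O(\delta),$$
$$Dm(s)\xi=Jw+D^2m(s_0)(\xi,s-s_0)+o(\sqrt\delta).$$
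Up to $o(\sqrt\delta)$, these differ by a vector of $E$ of size $O(\sqrt\delta)$. As $b$ is at distance $o(1)$ from $E^\perp$, (3.9) follows.

*Step 3: a matrix in $Z(P)$.* Put $x=u+v$ and $A_0=I-uu^T/\|u\|^2-vv^T/\|v\|^2$. For orthogonal $p,b\in\Omega$ let
$$\Delta:=-\langle A_0p,b\rangle=\frac{\langle u,p\rangle\langle u,b\rangle}{\|u\|^2}+\frac{\langle v,p\rangle\langle v,b\rangle}{\|v\|^2}.$$
Both $\langle x,p\rangle$ and $\langle x,b\rangle$ are at least $\rho(x)$. So if $\Delta$ is small then, after possibly exchanging $p$ and $b$, we have $\langle v,b\rangle\ge\rho(x)/2$ and $\langle v,p\rangle=O(\Delta)$. By (3.9), $\langle Bp,b\rangle=o(\sqrt\Delta)$.

Consequently, for each $\eta>0$ and all sufficiently small $\tau>0$, every such pair satisfies $\langle Bp,b\rangle\le\eta(\tau+\Delta/\tau)$. This implies that
$$A:=B+\frac\eta\tau A_0-\frac{\eta\tau}{\rho(x)^2}\,xx^T\in Z(P).$$

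Take an admissible product at $tu+v$, with its forms (3.2), and put $Ty=(tu)\circ y$. We have $A_0u=A_0v=0$ and $H_B(tu,tu)=-t\langle Bu,v\rangle=0$. For fixed $y$, therefore,
$$H_A(tu,tu)=O(\eta\tau),\qquad H_A(y,y)\le\frac\eta\tau\|y\|^2+O(1),\qquad H_A(tu,y)=H_B(tu,y)+O(\eta\tau).$$
Apply the Cauchy–Schwarz inequality to $H_A$, let $\tau\to0$, and then let $\eta\to0$. We obtain $H_B(tu,\cdot)=0$. By (3.8), this says that
$$T^T(I+(t-1)J)w=tJw.$$
Since $w\in E$ was arbitrary, $T^T=J_t$ on $E$. Both maps vanish on $E^\perp$, by (3.7) and Lemma 3.2. Hence $T=J_t$. $\square$

**Lemma 3.6.** *For every $z\in\mathcal A$, some minimizer for $|z|$ is parallel or orthogonal to $z_+$.*

*Proof.* The property passes to limits in $\mathcal A$, so it suffices to find one such $z$ in each nonempty open set $U\subset\mathcal A$. By Lemma 3.5 we may assume that almost every point of $U$ is regular. By (3.4), $U$ contains a point where $2J-I$ exists and is invertible. By Brouwer's theorem, the image of $U$ under the modulus then has nonempty interior.

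Take a point of this interior and subtract from it a small positive multiple of one of its minimizers. Lemma 3.4 applies at the resulting point. It gives a nonempty open set $Y$ inside the image of $U$, on which $\zeta$ is a homeomorphism onto an open subset of $\mathcal A$. After shrinking $Y$, almost every point of $\zeta(Y)$ is regular.

The modulus is Lipschitz. It therefore maps null sets, and the set where its derivative is singular, to null sets. So there is $x\in Y$ with $x=|z|=|z'|$, where $z\in U$ and $z'=\zeta(x)$ are regular and $S':=2J(z')-I$ is invertible.

Write $u=z_+$, $v=z_-$, $u'=z'_+$, $J=J(z)$ and $J'=J(z')$. For $t$ near $1$, put $x_t=tu+v$ and $z'_t=\zeta(x_t)$. The derivative of $z_t'$ at $t=1$ is $S'^{-1}u$. For an admissible product at $x_t$, the regularity of $z$ and Lemma 3.2, applied to $z'_t$, give
$$\langle(I-J_t)z_t',z_t'\rangle=\langle z_t'\circ v,z_t'\rangle=\langle v,x_t\rangle=\|v\|^2 .$$
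At $t=1$ we also have $(I-J)z'=z'\circ v=S'v$. Differentiating the displayed identity there, with the help of (3.4), yields
$$\langle J(I-J)z',z'\rangle=2\langle S'v,S'^{-1}u\rangle=2\langle v,u\rangle=0.$$
By Lemma 3.3, $z'\in\ker J+\mathbb Ru$. The same holds for $u'=(x+z')/2$, so $u\circ u'=Ju'\in\mathbb Ru$.

Furthermore, $S'z=z\circ z'=(2J-I)z'$ has norm $\|z'\|=\|z\|$. This forces $z\in\ker J'+\mathbb Ru'$, and hence $u\circ u'=J'u\in\mathbb Ru'$. If $u$ and $u'$ are not parallel, then $u\circ u'=0$, and so $\langle u,u'\rangle=\langle u\circ u',x\rangle=0$. Since $u'/\|u'\|$ is a minimizer for $x$, the proof is complete. $\square$

We can now prove the main result.

**Theorem 3.7.** *If a self-dual cone $P\subset\mathbb R^N$ has admissible products at a dense set of interior points, then $P$ is symmetric.*

*Proof.* By Lemma 3.1(iii), every interior point has an admissible product, so Lemma 3.6 is available.

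Fix $x\in\operatorname{int}P$. We construct orthonormal vectors $a_1,a_2,\ldots\in P$ and numbers $0<\mu_1\le\mu_2\le\cdots$ such that, with $c_k=a_1+\dots+a_k$:

- $v_k:=x-\sum_{i\le k}\mu_ia_i$ lies in $P$ and is orthogonal to $a_1,\dots,a_k$;
- $a_1,\dots,a_k$ are minimizers for $\mu_kc_k+v_k$.

To start, take $\mu_1=\rho(x)$ and any minimizer $a_1$. Suppose that $v_k\ne0$. Let $\mu\ge\mu_k$ be the minimum of $\langle v_k,\cdot\rangle$ on $\Omega\cap c_k^\perp$, attained at $a_{k+1}$, and put $y=\mu c_k+v_k$.

We claim that $\rho(y)=\mu$. Otherwise $\rho(y)<\mu$. Consider the points $y'=y+\sum_{i\le k}\tau_ia_i$ with $\tau_i\ge0$. For each $i\le k$, the point $2(\mu+\tau_i)a_i-y'$ is atomic with modulus $y'$, because (3.3) holds with $\gamma=\mu_k$. If $\rho(y')<\mu$, then $a_i$ is not a minimizer for $y'$. By Lemma 3.6 some minimizer is orthogonal to $a_i$, so increasing $\tau_i$ does not change $\rho(y')$.

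Increasing the coordinates one at a time gives $\rho(y+\tau c_k)=\rho(y)$ for all $\tau\ge0$. As $\tau\to\infty$, the corresponding minimizers accumulate at some $b\in\Omega\cap c_k^\perp$ with $\langle v_k,b\rangle\le\rho(y)<\mu$. This contradiction proves the claim.

Thus $a_1,\dots,a_{k+1}$ are minimizers for $y$. By Lemma 3.2, for an admissible product at $y$ the vectors $\mu a_i$ are idempotents with pairwise zero products. Hence $y-\mu c_{k+1}=v_k-\mu a_{k+1}$ is idempotent, and so lies in $P$. The construction continues with $\mu_{k+1}=\mu$.

After $r\le N$ steps we reach $v_r=0$, that is,
$$x=\sum_{i=1}^r\mu_ia_i,\qquad\rho(c_r)=1.$$
If another point produces a sum $c'$ of $r'$ vectors, then $\langle c_r,c'\rangle\ge\max\{r,r'\}$, while $\|c_r\|^2=r$ and $\|c'\|^2=r'$. So $c'=c_r$. Call this common vector $e$. Adding a multiple of $e$ shows that every vector of $\mathbb R^N$ is a real linear combination of orthonormal minimizers for $e$ whose sum is $e$.

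Fix an admissible product at $e$. If $u,v\in P$ are orthogonal, expand $u-v$ in this way. The terms with positive coefficients sum to $u$ and the others to $-v$, so $u\circ v=0$ by Lemma 3.2.

For $h\in\mathbb R^N$, define $M_h$ by $\langle M_hy,y'\rangle=\langle y\circ y',h\rangle$. The Schneider–Vidyasagar theorem [19] states that $\exp(M)P\subset P$ whenever $\langle Mu,v\rangle\ge0$ for all orthogonal $u,v\in P$. It applies to $\pm M_h$, so $\exp(M_h)$ is an automorphism of $P$.

Lemma 3.2 also gives $M_{a_i}a_j=\delta_{ij}a_i$. For $h=\sum_i(\log\mu_i)a_i$ we obtain $\exp(M_h)e=x$. Hence the automorphisms act transitively on $\operatorname{int}P$. $\square$

## 4. Geodesic convexity and convex reformulations

We apply Theorem 3.7 to two ways of reducing a system to the convex case. For the first, a function on a manifold with an affine connection is called *geodesically convex* if it is convex along every geodesic; completeness is not required. The second involves no topology.

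**Definition 4.1.** Let $\mathcal F$ be a family of real functions on a set $X$, and let $\varepsilon\ge0$. An *$\varepsilon$-convexification* of $\mathcal F$ is a map $\varphi:D\to X$, defined on a convex subset of any real vector space, with these two properties:

- for all $f\in\mathcal F$, $d,d'\in D$ and $\theta\in[0,1]$,
$$f(\varphi(\theta d+(1-\theta)d'))\le\theta f(\varphi(d))+(1-\theta)f(\varphi(d'))+\varepsilon;$$
- for each $x\in X$ there is $d\in D$ with $f(\varphi(d))\le f(x)+\varepsilon$ for all $f\in\mathcal F$.

The second property holds in particular when $\varphi$ is onto.

**Theorem 4.2.** *For a self-dual cone $P\subset\mathbb R^N$ and $\mathcal Q=\{q_A:A\in Z(P)\}$, the following are equivalent:*

*(i) $P$ is symmetric.*

*(ii) Some smooth Riemannian metric on $\operatorname{int}P$ makes every $q\in\mathcal Q$ geodesically convex.*

*(iii) There are a second countable smooth manifold with an affine connection, and a smooth map $\varphi$ from it to $\mathbb R^N$ whose image contains $\operatorname{int}P$, such that $q\circ\varphi$ is geodesically convex for every $q\in\mathcal Q$.*

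*(iv) $\mathcal Q$ has a $0$-convexification on $\mathbb R^N$.*

*(v) Every finite subfamily of $\mathcal Q$ has an $\varepsilon$-convexification on $\mathbb R^N$ for every $\varepsilon>0$.*

*Proof.* **(i) ⇒ (ii), (iv).** By [8, Chapter III], $P$ is the cone of squares of a Jordan product $x\cdot y$ whose multiplication operators $L_x$ are symmetric, and positive definite for $x\in\operatorname{int}P$. Squaring is a homeomorphism of $P$ and a diffeomorphism of its interior. Orthogonal elements of $P$ have zero product, so $\pm L_h\in Z(P)$ for every $h$.

Given $A\in Z(P)$ and $x\in\operatorname{int}P$, choose $h$ with $h\cdot x=Ax$. Then $A-L_h\in Z(P)$ annihilates $x$. By (2.1), its least eigenvalue has an eigenvector in $P$. That vector is not orthogonal to $x$, so the eigenvalue is zero. Hence $q_A(y)\ge\langle h,y\cdot y\rangle$ for all $y$, with equality at $x$.

The continuous function $d\mapsto q_A(\sqrt d)$ thus has a supporting linear minorant at every interior point, and so is convex on $P$. Together with (2.1), this gives (iv). Pulling back the Euclidean metric by the squaring map gives (ii).

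**(ii) ⇒ (iii).** Take $\varphi$ to be the inclusion.

**(iii) ⇒ (i).** By Sard's theorem, regular values of $\varphi$ are dense in $\operatorname{int}P$. At a preimage of such a value $x$, choose a linear right inverse $G$ of $D\varphi$. Let $c$ be the image under $\varphi$ of the geodesic with initial velocity $Gy$. Then $c'(0)=y$, and $y^2:=-c''(0)$ is quadratic in $y$. The inequalities $(q_A\circ c)''(0)\ge0$ are (2.2), so Theorem 3.7 applies.

**(iv) ⇒ (v).** This is immediate.

**(v) ⇒ (i).** Fix $x\in\operatorname{int}P$ and a small $h>0$. Let $\sigma_0=0$, let $\sigma_1,\dots,\sigma_N$ be the standard basis, and put $K=\operatorname{conv}\{\sigma_j\}$ and $x_j=x+h\sigma_j\in P$.

Take a finite subfamily containing $\|\cdot\|^2$, a number $0<\varepsilon\le1$, and an $\varepsilon$-convexification $\varphi$. Choose points $d_j$ corresponding to the $x_j$ as in Definition 4.1, and compose $\varphi$ with the affine map on $K$ that sends $\sigma_j$ to $d_j$. The squared norm of the resulting map is at most $\max\|x_j\|^2+N+1$.

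By Tychonoff's theorem, these maps have a pointwise cluster point $\psi:K\to\mathbb R^N$ as the subfamily grows and $\varepsilon\to0$. Every $q_A\circ\psi$ is convex, and $q_A(\psi(\sigma_j))\le q_A(x_j)$ for all $A\in Z(P)$. The matrices $I$ and $-x_jx_j^T$ give $\psi(\sigma_j)=\pm x_j$. The matrices $\pm I$ and $I-xx^T/\|x\|^2$ show that $\psi$ stays within $O(h)$ of $\pm x$. Changing signs pointwise, we may assume that $\psi=x+O(h)$ and $\psi(\sigma_j)=x_j$.

For $a\in\Omega$, the function $\langle a,\psi\rangle$ is now positive and has a concave square. By Alexandrov's theorem, applied to a basis chosen in $\Omega$, the map $\psi$ has a second-order Taylor expansion at some $\sigma\in\operatorname{int}K$. Put $x'=\psi(\sigma)$ and $G=D\psi(\sigma)$. The gradient inequality for $q_A\circ\psi$ reads
$$2\langle Ax',\,G(\sigma_j-\sigma)-(x_j-x')\rangle\le q_A(x_j-x').$$
By Lemma 3.1(i), $G(\sigma_j-\sigma)=x_j-x'+O(h^2)$. Hence $G=hI+O(h^2)$, which is invertible for small $h$.

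Convexity now shows that $y^2:=-D^2\psi(\sigma)(G^{-1}y,G^{-1}y)$ defines an admissible product at $x'=x+O(h)$. Such points are dense, and Theorem 3.7 applies. $\square$

For cones of positive semidefinite matrices, the convexity in the first implication is a form of the Wigner–Yanase concavity theorem [20]; see [11] for versions with positive maps.

When $P$ is symmetric, the matrices $\pm L_h$ in (2.2) force $y\circ y=L_x^{-1}(y\cdot y)$. So for any self-dual cone there is at most one torsion-free connection on $\operatorname{int}P$ making $\mathcal Q$ geodesically convex, and it is flat.

For the other cones, the failure is witnessed by a bounded number of inequalities.

**Corollary 4.3.** *Suppose that the self-dual cone $P\subset\mathbb R^N$ is not symmetric. There is a nonempty open set $O\subset\operatorname{int}P$ with the following property. For each $x\in O$, one can choose at most $N^2(N+1)/2+1$ forms in $\mathcal Q$ such that no affine connection makes all their Hessians positive semidefinite at $x$. These forms, with arbitrary constants added, nevertheless satisfy the alternative of Corollary 2.2.*

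*Proof.* By Theorem 3.7, there is a nonempty open set $O$ of points without admissible products. Fix $x\in O$. For each $A\in Z(P)$, condition (2.2) defines a closed convex set in the space of symmetric bilinear maps, which has dimension $N^2(N+1)/2$. These sets have empty intersection. The intersection of $2N$ of them, chosen so that $Ax$ runs over the signed basis vectors, is compact. So finitely many have empty intersection, and Helly's theorem gives the bound. $\square$

## 5. Five quadratic forms in three variables

We finish with an example in which both obstructions are explicit. Let $g=(\sqrt5-1)/2$ and, for $k$ modulo $5$, put
$$a_k=\Big(\cos\omega,\ \sin\omega\cos\tfrac{4\pi k}5,\ \sin\omega\sin\tfrac{4\pi k}5\Big),\qquad\cos\omega=5^{-1/4}.$$
These unit vectors form Lovász's umbrella [16], and
$$\langle a_k,a_{k+1}\rangle=0,\qquad\langle a_k,a_{k+2}\rangle=g.$$
They generate the well-known pentagonal self-dual cone $P_5$ (cf. [1]): the facet spanned by $a_{k-1}$ and $a_{k+1}$ has inner normal $a_k$.

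**Theorem 5.1.** *Consider the functions $f_k(x)=-\langle a_k,x\rangle^2$ on the unit sphere of $\mathbb R^3$.*

*(i) For any constants $c_k$, the family $\{f_k+c_k\}$ is infsup-convex on the sphere.*

*(ii) No affine connection on the sphere makes all five Hessians positive semidefinite at $p=(1,0,0)$.*

*(iii) The family $\{f_k\}$ has no $10^{-3}$-convexification.*

*Proof.* **(i)** Apply Lemma 2.1 as in Corollary 2.2. The matrices $\pm I$ show that the resulting vector has norm one.

**(ii)** For tangent vectors $y$ at $p$, define $y^2$ as minus the acceleration in $\mathbb R^3$ of the geodesic with velocity $y$. Extend the product by $p\circ y=y$. If the five Hessians were positive semidefinite, this product would satisfy (2.2) for $\pm I$ and the matrices $-a_ka_k^T$, and hence (3.1).

After rescaling we get a product satisfying (3.1) at $e=5^{1/4}p$. All the $a_k$ are minimizers for $e$, and $\rho(e)=1$. By Lemma 3.2, $e-a_0-a_1$ is idempotent and so lies in $P_5$. But its inner product with $a_3$ is $1-2g<0$.

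**(iii)** Let $\varepsilon=10^{-3}$, and suppose that $\varphi:D\to S^2$ is an $\varepsilon$-convexification. Put $h_k=\langle a_k,\varphi\rangle^2$, and choose $d_k\in D$ with $h_j(d_k)\ge\langle a_j,a_k\rangle^2-\varepsilon$ for all $j$. Let $s=1/(1+g^2)$ and $t=1-s$.

For $t\le\theta\le s$, consider $y=\varphi(\theta d_k+(1-\theta)d_{k+1})$, with $\alpha=\langle a_k,y\rangle$ and $\beta=\langle a_{k+1},y\rangle$. We have
$$\alpha^2\ge\theta-2\varepsilon,\qquad\beta^2\ge1-\theta-2\varepsilon,\qquad\langle a_{k+3},y\rangle^2\ge g^2-2\varepsilon.\tag{5.1}$$
The distance from $y$ to $\operatorname{span}\{a_k,a_{k+1}\}$ is at most $2\sqrt\varepsilon$, and that of $a_{k+3}$ is $\sqrt{1-2g^2}<\frac12$. Hence
$$|\langle a_{k+3},y\rangle-g(\alpha+\beta)|\le\sqrt\varepsilon.\tag{5.2}$$
Both $|\alpha|$ and $|\beta|$ exceed $\frac12$. Opposite signs would give $|\alpha+\beta|<\frac12$, contradicting (5.1) and (5.2). So $\alpha$ and $\beta$ have the same sign.

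The following identities can be checked by taking inner products with $a_0,a_1,a_4$:
$$x:=\sqrt s\,a_0+\sqrt t\,a_1=\sqrt t\,a_2+\sqrt s\,a_3,$$
$$a_4=g\sqrt t\,x+s(a_4-ga_1)+s(a_4-ga_2).$$
Put $d'=sd_0+td_1$, $d''=td_2+sd_3$ and $d=(d'+d'')/2$. By (5.1) and the equality of signs, $\langle x,\varphi\rangle^2\ge(1-4\varepsilon)^2\ge1-8\varepsilon$ at both $d'$ and $d''$.

Thus $h_0+h_1$ is at least $1-4\varepsilon$ at $d'$ and at least $1-8\varepsilon$ at $d''$. It is therefore at least $1-8\varepsilon$ at $d$, and likewise for $h_2+h_3$. So $\varphi(d)$ lies within $\sqrt{8\varepsilon}$ of both planes $\operatorname{span}\{a_0,a_1\}$ and $\operatorname{span}\{a_2,a_3\}$. The vectors $a_4-ga_1$ and $a_4-ga_2$ are normal to these planes and have length $\sqrt g$. Hence
$$h_4(d)\le\big(g\sqrt t+2s\sqrt{8g\varepsilon}\big)^2<0.183 .$$

On the other hand, $d=t\,\frac{d_1+d_2}2+s\,\frac{d_0+d_3}2$. Using $h_4\ge0$, together with (5.1) and (5.2) for $k=1$ and $\theta=\frac12$, we get
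$$h_4(d)\ge t\Big(2g\sqrt{\tfrac12-2\varepsilon}-\sqrt\varepsilon\Big)^2-\varepsilon>0.194 .$$
This contradiction completes the proof. $\square$

The cones $P_5\times\mathbb R_+^{N-3}$ are self-dual. They are not symmetric, since their automorphisms near the identity fix each extreme ray and so act on $\mathbb R^3$ as scalars. Thus Corollary 4.3 has instances in every dimension $N\ge3$.

## References

[1] G.P. Barker, J. Foran, Self-dual cones in Euclidean spaces, *Linear Algebra Appl.* 13 (1976).

[2] H. Barnum, J. Hilgert, Strongly symmetric spectral convex bodies are Jordan algebra state spaces, arXiv:1904.03753.

[3] J. Bellissard, B. Iochum, Homogeneous self dual cones versus Jordan algebras. The theory revisited, *Ann. Inst. Fourier* 28 (1978).

[4] J.-P. Chancelier, M. De Lara, Conditional infimum, hidden convexity and S-procedure, arXiv:2609.24661.

[5] F.H. Clarke, On the inverse function theorem, *Pacific J. Math.* 64 (1976).

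[6] L.C. Evans, R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[7] K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957).

[8] J. Faraut, A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[9] W.G. Faris, Invariant cones and uniqueness of the ground state for fermion systems, *J. Math. Phys.* 13 (1972).

[10] M.S. Gowda, J. Tao, Z-transformations on proper and symmetric cones, *Math. Program.* 117 (2009).

[11] F. Hiai, Concavity of certain matrix trace and norm functions, *Linear Algebra Appl.* 439 (2013).

[12] S. Hu, G. Li, L. Qi, A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure, arXiv:1407.2348.

[13] V. Jeyakumar, G.M. Lee, G.Y. Li, Alternative theorems for quadratic inequality systems and global quadratic optimization, *SIAM J. Optim.* 20 (2009).

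[14] S. Kim, M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Comput. Optim. Appl.* 26 (2003).

[15] A.S. Lewis, Active sets, nonsmoothness, and sensitivity, *SIAM J. Optim.* 13 (2002).

[16] L. Lovász, On the Shannon capacity of a graph, *IEEE Trans. Inform. Theory* 25 (1979).

[17] T. Rapcsák, *Smooth Nonlinear Optimization in $\mathbb R^n$*, Kluwer, 1997.

[18] M. Ruiz Galán, A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv:1610.00888.

[19] H. Schneider, M. Vidyasagar, Cross-positive matrices, *SIAM J. Numer. Anal.* 7 (1970).

[20] E.P. Wigner, M.M. Yanase, Information contents of distributions, *Proc. Nat. Acad. Sci. USA* 49 (1963).
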